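\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\setenumerate{label=\textup{(\alph*)},nosep}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\J}{\widehat{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\mathrm{dom}(\psi)}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\work}{\mathrm{work}}
\newcommand{\eval}{\mathrm{eval}}
\newcommand{\cnor}{\chi_{\mathrm{nor}}}
\newcommand{\ccan}{\chi_{\mathrm{can}}}
\newcommand{\cgap}{\chi_{\mathrm{gap}}}

\title{Sharp work estimates for criticality in infinite dimensional optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract.}
Li and Milz bound criticality measures by an optimization error plus a discretization error. We determine how far the resulting solution strategy can be improved. We consider nonconvex composite problems in $L^2((0,1)^d)$ whose smooth part has a Lipschitz gradient that is bounded in $H^s$. The convex part has a bounded domain and is affine, with sufficiently small slope, on an $L^\infty$-ball. In our oracle model, a Galerkin gradient costs the dimension of the Galerkin space. We prove that the worst-case work needed for $\eps$-criticality has the exact order $\eps^{-2-d/s}(\log(1/\eps))^{-s/d}$. The lower bound covers randomized algorithms with arbitrary adaptively chosen spaces, whereas the upper bound uses gradients on a single mesh. If the gradient is Lipschitz from $L^2$ to $H^\sigma$ with $0<\sigma<\min\{s,d\}$, then the optimal work is smaller by a factor of exact order $\eps^{\sigma/s}$, and a multilevel method attains it.

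\medskip\noindent\textbf{Key words.} criticality measures, Galerkin approximation, multilevel optimization, oracle complexity, lower bounds

\medskip\noindent\textbf{AMS subject classifications.} 90C60, 90C26, 90C48, 49M25, 65Y20\par}

\section{Introduction}

Optimal control, inverse problems, and optimal design lead to nonconvex optimization problems in function spaces. A numerical method for such a problem makes two approximations: it restricts the problem to a finite dimensional space, and it stops after finitely many steps. We study how the costs of these two approximations interact.

Our setting is the composite problem
\begin{equation}\label{eq:problem}
\min_{u\in U}\ \J(u)+\psi(u),\qquad U\coloneqq L^2((0,1)^d),
\end{equation}
with smooth $\J$ and convex $\psi$. Li and Milz \cite{LM} assume that $\nabla\J$ is Lipschitz continuous in $U$ and bounded in a smoother space, such as $H^1$. For three criticality measures $\chi$ and their discrete counterparts $\chi_h$, they prove estimates that, for box constraints and piecewise constant functions on a mesh of width $h$, take the form
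\begin{equation}\label{eq:decomposition}
\chi(u_h)\le\chi_h(u_h)+Ch.
\end{equation}
They also give examples in which the order in $h$ is attained.

The estimate \eqref{eq:decomposition} suggests a way to achieve $\chi\le\eps$. One chooses $h$ proportional to $\eps$ and performs $O(\eps^{-2})$ proximal gradient steps, each with $O(\eps^{-d})$ unknowns. The total work is $O(\eps^{-2-d})$. The sharpness of \eqref{eq:decomposition} on a fixed mesh does not show that this work is needed, and there are two reasons to expect otherwise. First, most steps might be taken on coarse or adapted meshes. Second, the assumptions confine the gradients to a compact set, so that fewer than $\eps^{-2}$ steps might suffice. Li and Milz point out this compactness \cite[Lem.~5]{LM}, but their estimates do not use it.

We show that, in the worst case, these two effects together save a factor of exactly $(\log(1/\eps))^{1/d}$. More generally, suppose that $\nabla\J$ is bounded in $H^s$ and Lipschitz continuous from $L^2$ to $H^\sigma$. The assumptions in \cite{LM} correspond to $\sigma=0$. Let $\psi$ satisfy Assumption~\ref{ass:psi}, which covers constant box constraints and norm balls. We charge $1+\dim V$ for evaluating $\J$ and its Galerkin gradient in a subspace $V$, and nothing for other operations. For $0\le\sigma<\min\{s,d\}$ and each of the three measures, the optimal worst-case work has the order
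\begin{equation}\label{eq:rate}
\eps^{-2-(d-\sigma)/s}\,\big(\log(1/\eps)\big)^{-s/d}.
\end{equation}
For $\sigma=0$, this order is attained by the proximal gradient method on one mesh with a suitable initial point. Hence multilevel methods, adaptive refinement, reduced bases, and random subspaces gain at most a constant factor over that method in the worst case. For $\sigma>0$, a multilevel method does gain a power of $\eps$.

The closest earlier results concern stationary points in Euclidean spaces. Carmon, Duchi, Hinder, and Sidford \cite{CDHS} prove that order $\eps^{-2}$ evaluations are needed if the dimension is a large power of $1/\eps$. We use their concept of a chain of hidden random directions; see also \cite{WS}. On bounded sets of fixed dimension, a smaller exponent is possible \cite{Vavasis,BM}, and our initial search follows the idea of Vavasis \cite{Vavasis}. Recent work treats fixed dimension \cite{Fixed} and gradient--Hessian tradeoffs in logarithmic dimension \cite{Wu}. Joint lower bounds in the dimension and the accuracy are studied for derivative-free methods in \cite{PTJ,XY}. In particular, Peng, Tang, and Jia \cite{PTJ} use stages in which each hidden direction costs a fixed fraction of the dimension, and our Lemma~\ref{lem:hiding} has the same structure. Upper bounds for multilevel optimization can be found in \cite{GST,CGRV,BHW,WWZ}.

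To our knowledge, none of these works determines the complexity under a Sobolev bound on the gradient. Such a bound places the gradient, for every $\delta>0$, within distance $\delta$ of a space of dimension $O(\delta^{-d/s})$. A hard instance must therefore produce its large gradients in few dimensions. Our main construction arranges the hidden directions in a binary tree and reuses two subspaces on each level. Only the leaves, where the gradients have size $O(\eps)$, use high frequencies.

\section{Notation and preliminaries}

Let $D\coloneqq(0,1)^d$ and $U\coloneqq L^2(D)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The orthogonal projection onto a closed subspace $V$ is $\Pi_V$. For $r\ge0$, the space $H^r=H^r(D)$ carries the quotient norm induced by the Fourier norm of $H^r(\mathbb R^d)$. These norms are nondecreasing in $r$, and $\|\cdot\|_{H^0}=\|\cdot\|$.

We fix $s>0$, $\sigma\in[0,s]$, and $\ell,L,\tau>0$. The letters $c$ and $C$ denote positive constants that may depend on these numbers, on $d$ and $\psi$, and on Sobolev indices. They do not depend on $\J$ or on the tolerance $\eps$. We write $A\asymp B$ if $cB\le A\le CB$ for all sufficiently small $\eps$, and we abbreviate $\Lambda_\eps\coloneqq\log(1/\eps)$.

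Let $U_l$ be the space of piecewise polynomials of degree less than $\lceil s\rceil$ on the uniform grid of width $2^{-l}$. These spaces are nested, and $\dim U_l\le C2^{ld}$. We put $\Pi_l\coloneqq\Pi_{U_l}$, $Q_0\coloneqq\Pi_0$, and $Q_l\coloneqq\Pi_l-\Pi_{l-1}$ for $l\geq1$. The Bramble--Hilbert lemma and interpolation give
\begin{equation}\label{eq:jackson}
\|v-\Pi_lv\|+\|Q_lv\|\le C2^{-lr}\|v\|_{H^r},\qquad 0\le r\le s.
\end{equation}
Trigonometric polynomials have period one, and their degree is the largest degree in a single variable. If $v$ has degree at most $m\ge1$, then Parseval's identity and interpolation give
\begin{equation}\label{eq:bernstein}
\|v\|_{H^r}\le Cm^r\|v\|,\qquad r\ge0.
\end{equation}

Let $\psi\colon U\to(-\infty,\infty]$ be proper, closed, and convex, and let $\J\colon U\to\mathbb R$ be continuously differentiable. The criticality measures considered in \cite{LM} are
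\begin{align*}
\cnor(v)&\coloneqq\|\tau(v-\prox_{\psi/\tau}(v))+\nabla\J(\prox_{\psi/\tau}(v))\|,\\
\ccan(u)&\coloneqq\|u-\prox_{\psi/\tau}(u-\nabla\J(u)/\tau)\|,\\
\cgap(u)&\coloneqq\sup_{w\in\dom}\big\{(\nabla\J(u),u-w)+\psi(u)-\psi(w)\big\}.
\end{align*}
The following standard inequalities allow us to prove upper bounds only for $\cnor$ and lower bounds only for $\cgap$.

\begin{lemma}\label{lem:measures}
Let $\dom$ be bounded.
\begin{enumerate}
\item If $u=\prox_{\psi/\tau}(v)$, then $\ccan(u)\le\cnor(v)/\tau$ and $\cgap(u)\le\mathrm{diam}(\dom)\cnor(v)$.
\item If $\nabla\J$ is $L$-Lipschitz on $U$ and $v=u-\nabla\J(u)/\tau$, then $\cnor(v)\le(\tau+L)\ccan(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first inequality follows from the nonexpansiveness of $\prox_{\psi/\tau}$; see \cite[Lem.~2]{LM}. The second follows from $\psi(u)-\psi(w)\le(\tau(v-u),u-w)$.

(b) For $w\coloneqq\prox_{\psi/\tau}(v)$, we have $\tau(v-w)+\nabla\J(w)=\tau(u-w)+\nabla\J(w)-\nabla\J(u)$.
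\end{proof}

\section{Infinite dimensional optimization problems and their Galerkin oracles}

The function $\psi$ is fixed and known to the algorithm.

\begin{assumption}[convex part]\label{ass:psi}~
\begin{enumerate}
\item $\psi$ is proper, closed, and convex, and $\dom$ is bounded.
\item There exist $u^\circ\in\dom$, $\varrho>0$, and $\zeta\in\partial\psi(u^\circ)$ with $\|\zeta\|_{H^s}<\ell$ such that $\psi(u^\circ+w)=\psi(u^\circ)+(\zeta,w)$ whenever $\|w\|_{L^\infty(D)}\le\varrho$.
\end{enumerate}
\end{assumption}

Part (b) is used only for the lower bounds. It excludes, for example, a domain consisting of one point. It holds with $u^\circ=\zeta=0$ for the indicator function of the unit ball of $L^p(D)$, $2\le p\le\infty$. Section~\ref{sec:applications} treats box constraints and $L^1$-regularizers.

Let $\mathcal F$ be the class of continuously differentiable $\J\colon U\to\mathbb R$ such that
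\begin{equation}\label{eq:class}
\|\nabla\J(u)\|_{H^s}\le\ell,\qquad\|\nabla\J(u)-\nabla\J(w)\|_{H^\sigma}\le L\|u-w\|
\end{equation}
for all $u,w\in\dom$. For $\sigma=0$, these are the conditions in \cite[Assumption~5(b),(c)]{LM} with $\widehat U=H^s$, imposed on $\dom$.

A \emph{query} is a pair $(u,V)$, where $u\in U$ and $V\subset U$ is a closed subspace. Its answer is
\[
\big(\J(u),\ \Pi_V\nabla\J(u)\big),
\]
and its \emph{cost} is $1+\dim V\in[1,\infty]$. For $u\in V$, the answer is the value and gradient of the exact Galerkin discretization $\J|_V$. An \emph{algorithm} chooses its queries, its stopping time, and its output as measurable functions of the previous answers and a random seed. The spaces need not be nested or associated with meshes.

For $\star\in\{\mathrm{nor},\mathrm{can},\mathrm{gap}\}$, consider the algorithms that, for every $\J\in\mathcal F$, return a point with $\chi_\star\le\eps$ with probability at least $1/2$. We define $\work_\star(\eps)$ as the least worst-case total cost of such an algorithm, and $\eval_\star(\eps)$ as the least worst-case number of queries.

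\section{Work estimates}

The following theorem is the main result of this paper.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:psi} hold, and let $\star\in\{\mathrm{nor},\mathrm{can},\mathrm{gap}\}$.
\begin{enumerate}
\item If $\sigma<\min\{s,d\}$, then $\work_\star(\eps)\asymp\eps^{-2-(d-\sigma)/s}\Lambda_\eps^{-s/d}$.
\item If $\sigma=0$, then $\eval_\star(\eps)\asymp\eps^{-2}\Lambda_\eps^{-s/d}$.
\item For every $\sigma\in[0,s]$, we have $\log(\work_\star(\eps))/\Lambda_\eps\to2+\max\{d-\sigma,0\}/s$ as $\eps\to0^+$.
\end{enumerate}
All upper bounds are attained by deterministic algorithms.
\end{theorem}

The proof is completed at the end of this section.

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:psi}\textup{(a)} hold, and let $\sigma<d$. For small $\eps$, a deterministic algorithm finds, for each $\J\in\mathcal F$, a point $v$ with $\cnor(v)\le\eps$ at a total cost of at most $C\eps^{-2-(d-\sigma)/s}\Lambda_\eps^{-s/d}$. If $\sigma=0$, it makes at most $C\eps^{-2}\Lambda_\eps^{-s/d}$ queries and evaluates all gradients in the same space $U_l$.
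\end{theorem}

Two lemmas are needed. We write $F\coloneqq\J+\psi$. The first lemma combines the initial search of \cite{Vavasis} with the classical covering argument for Sobolev embeddings \cite{BS}.

\begin{lemma}\label{lem:warm}
For small $\eps$, there is a set $X\subset\dom$ with at most $1/\eps$ elements such that $\min_XF\le\inf F+C\Lambda_\eps^{-s/d}$ for all $\J\in\mathcal F$.
\end{lemma}

\begin{proof}
Let $\dom$ lie in the ball of radius $B$ about zero, and let $j\ge0$. The mean value theorem, \eqref{eq:jackson}, and \eqref{eq:class} yield
\begin{equation}\label{eq:oscillation}
|\J(u)-\J(w)|\le C\sum_{l=0}^j2^{-ls}\|Q_l(u-w)\|+C2^{-js},\qquad u,w\in\dom.
\end{equation}
For $0<t\le1$, an $n$-dimensional ball of radius $B$ can be partitioned into at most $(3/t)^n$ sets of diameter at most $2tB$. We apply this in the range of $Q_l$ with $t=2^{-(s+1)(j-l)}$, for $0\le l\le j$. The induced partition of $\dom$ has at most
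\[
\exp\Big(C\sum_{l=0}^j2^{ld}(1+j-l)\Big)\le\exp(C_02^{jd})
\]
cells. By \eqref{eq:oscillation}, $\J$ varies by at most $C2^{-js}$ on each cell. The function $\psi$ is bounded below, since it has a continuous affine minorant and a bounded domain. From each nonempty cell, we select a point that minimizes $\psi$ on the cell up to $2^{-js}$. The set $X$ of these points satisfies $\min_XF\le\inf F+C2^{-js}$. It remains to take the largest $j$ with $C_02^{jd}\le\Lambda_\eps$.
\end{proof}

\begin{lemma}\label{lem:descent}
Let $\J\in\mathcal F$, $u_0\in\dom$, and $F(u_0)\le\inf F+\Gamma$. Consider the iteration
\[
u_{k+1}=\prox_{\psi/L}(u_k-g_k/L),\qquad\|g_k-\nabla\J(u_k)\|\le\eps/8.
\]
Let $\bar k$ be the first index with $L\|u_{\bar k+1}-u_{\bar k}\|\le3\eps/8$. Then
\[
\sum_{k<\bar k}\|u_{k+1}-u_k\|\le16\Gamma/\eps,\qquad\bar k\le43L\Gamma/\eps^2,
\]
and a point $v$ with $\cnor(v)\le\eps$ is available without further queries.
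\end{lemma}

\begin{proof}
Put $\lambda_k\coloneqq\|u_{k+1}-u_k\|$ and $\xi_k\coloneqq L(u_k-u_{k+1})-g_k\in\partial\psi(u_{k+1})$. For $k<\bar k$,
\[
F(u_{k+1})-F(u_k)\le(\nabla\J(u_k)+\xi_k,u_{k+1}-u_k)+\tfrac L2\lambda_k^2\le\tfrac\eps8\lambda_k-\tfrac L2\lambda_k^2\le-\tfrac\eps{16}\lambda_k.
\]
Summation gives both bounds. For $v\coloneqq u_{\bar k+1}+\xi_{\bar k}/\tau$, we have $\prox_{\psi/\tau}(v)=u_{\bar k+1}$. Hence $\cnor(v)=\|\xi_{\bar k}+\nabla\J(u_{\bar k+1})\|\le2L\lambda_{\bar k}+\eps/8\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We query $(u,\{0\})$ for each $u$ in the set $X$ of Lemma~\ref{lem:warm}. We then start the iteration of Lemma~\ref{lem:descent} at the best point, with $\Gamma=C\Lambda_\eps^{-s/d}$. By \eqref{eq:jackson}, there is a level $\bar l$ with $2^{\bar l}\asymp\eps^{-1/s}$ such that $\|\nabla\J(u)-\Pi_{\bar l}\nabla\J(u)\|\le\eps/16$ on $\dom$. If $\sigma=0$, the choice $g_k\coloneqq\Pi_{\bar l}\nabla\J(u_k)$ proves the assertions.

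If $\sigma>0$, we update fine components less often than coarse ones. For $0\le l\le\bar l$, let
\[
\omega_l\coloneqq c_0\,\eps\,2^{l\sigma}\,2^{-(d-\sigma)(\bar l-l)/2}.
\]
We store a point $z_l$ and the vector $Q_l\nabla\J(z_l)$. If $k=0$ or $\|u_k-z_l\|>\omega_l$, we set $z_l\coloneqq u_k$ and query $(u_k,U_l)$. Then we put $g_k\coloneqq\sum_{l\le\bar l}Q_l\nabla\J(z_l)$. For a small constant $c_0$, \eqref{eq:jackson} and \eqref{eq:class} give
\[
\|g_k-\Pi_{\bar l}\nabla\J(u_k)\|\le C\sum_{l\le\bar l}2^{-l\sigma}\omega_l\le\eps/16.
\]
Thus Lemma~\ref{lem:descent} applies. Between two queries on level $l$, the iterates travel a distance greater than $\omega_l$. The total cost is therefore at most
\[
\frac1\eps+C\sum_{l\le\bar l}2^{ld}\Big(1+\frac{16\Gamma}{\eps\omega_l}\Big)\le\frac1\eps+C\eps^{-d/s}+C\Gamma\eps^{-2-(d-\sigma)/s}.
\]
The last term dominates because $\sigma\le s$ and $\sigma<d$.
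\end{proof}

\subsection{Objective functions built on a binary tree}\label{sec:tree}

Let $K\ge1$, and let $\mathcal T$ be the set of words $a$ over $\{0,1\}$ of length $|a|\le K$. The root is the empty word $\emptyset$, the children of $a$ are $a0$ and $a1$, and the leaves are the words of length $K$.

Let $E_1,\dots,E_{2K+1}$ be mutually orthogonal finite dimensional subspaces of $U$, which we call \emph{blocks}, and let $P_i\coloneqq\Pi_{E_i}$. The \emph{level} of block $i$ is $k(i)\coloneqq\lfloor i/2\rfloor$. We assign the root to block $i(\emptyset)\coloneqq1$, and a word $a$ with last letter $b$ to block $i(a)\coloneqq2|a|+b$. Each node $a$ has a \emph{key} $e_a$, which is a unit vector in $E_{i(a)}$.

Given $\eta,R_0>0$ and $q\in[2/3,1)$, we define for $0\le k\le K$
\[
R_k\coloneqq R_0q^k,\qquad\delta_k\coloneqq(7/4)^{K-k}\eta R_K,\qquad\Delta_k\coloneqq2\Delta_{k+1}+\delta_k,\qquad\Delta_{K+1}\coloneqq0.
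\]
Since $\Delta_k=2^{K-k}\eta R_K\sum_{j=0}^{K-k}(7/8)^j$, we have
\begin{equation}\label{eq:sizes}
2^{K-k}\eta R_K\le\Delta_k\le8\cdot2^{K-k}\eta R_K,\qquad\delta_k/R_k\ge(7/6)^{K-k}\eta.
\end{equation}

We fix smooth nonincreasing functions $G,\Psi,\Phi\colon\mathbb R\to[0,1]$ with
\begin{align*}
G&=1\text{ on }(-\infty,\tfrac18],&G&=0\text{ on }[\tfrac14,\infty),\\
\Psi&=1\text{ on }(-\infty,\tfrac38],&\Psi&=0\text{ on }[\tfrac12,\infty),\\
\Phi&=1\text{ on }(-\infty,\tfrac1{16}],&\Phi&=0\text{ on }[4,\infty),\qquad\Phi'\le-\tfrac14\text{ on }[\tfrac18,3].
\end{align*}
We also fix a smooth nondecreasing function $\Theta$ with $\Theta=0$ on $(-\infty,1]$ and $\Theta'=1$ on $[2,\infty)$.

For $t\in\mathbb R^{\mathcal T}$, we write $G_a=G(t_a)$, $\Psi_a=\Psi(t_a)$, and $\Phi_a=\Phi(t_a)$. For a leaf $a$, let $p_a\coloneqq\delta_K\Phi_a$. For $|a|=k<K$, let
\begin{equation}\label{eq:recursion}
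p_a\coloneqq\Psi_a\big[2\Delta_{k+1}+\delta_k\Phi_a\big]+(1-\Psi_a)\big[p_{a0}+G_{a0}\,(p_{a1}+\delta_kG_{a1}\Phi_a)\big].
\end{equation}
Finally, we define
\begin{equation}\label{eq:f}
t_a(u)\coloneqq\Big\|\frac{P_{i(a)}u}{R_{|a|}}-e_a\Big\|,\qquad f(u)\coloneqq-p_\emptyset(t(u))+\sum_{i=1}^{2K+1}\delta_{k(i)}\Theta\Big(\frac{\|P_iu\|}{R_{k(i)}}\Big).
\end{equation}
The function $f$ is infinitely differentiable because $G$, $\Psi$, $\Phi$, and $\Theta$ are constant near zero.

The recursion rewards finding the keys of the left subtree, then those of the right subtree, and then $e_a$. Once $t_a\le3/8$, the full reward for both subtrees is granted regardless of the deeper blocks. These blocks can then be used again.

We will use the following monotonicity. Regard $p_a$ as a polynomial in the values $G_b,\Psi_b,\Phi_b\in[0,1]$. By induction from the leaves, $0\le p_a\le\Delta_{|a|}$, and the second bracket in \eqref{eq:recursion} does not exceed the first. Hence $p_a$ is nondecreasing in each of these values. In particular,
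\begin{equation}\label{eq:mu}
\mu_b\coloneqq-\frac{\partial p_\emptyset}{\partial t_b}\ \ge\ |\Phi'(t_b)|\,\frac{\partial p_\emptyset}{\partial\Phi_b}\ \ge\ 0\qquad\text{for all }b\in\mathcal T.
\end{equation}

\begin{lemma}\label{lem:smooth}
At each $t\in\mathbb R^{\mathcal T}$, every block has at most one node $b$ with $\mu_b\ne0$. Moreover, there is an absolute constant $C$ such that, for all $u\in U$ and all blocks $i,i'$ with levels $k,k'$,
\[
\|P_i\nabla f(u)\|\le C\frac{\Delta_k}{R_k},\qquad\|P_i\nabla^2f(u)P_{i'}\|\le C\frac{\Delta_{\max\{k,k'\}}}{R_kR_{k'}}.
\]
\end{lemma}

\begin{proof}
Fix $\bar t\in\mathbb R^{\mathcal T}$. We construct a path $a_0=\emptyset,a_1,\dots,a_K$ such that $p_{a_k}=A_k+B_kp_{a_{k+1}}$ near $\bar t$. Let $a=a_k$ with $k<K$.

If $\bar t_{a0}>1/3$, then $G_{a0}=0$ near $\bar t$. We take $a_{k+1}\coloneqq a0$ and
\[
A_k\coloneqq\Psi_a[2\Delta_{k+1}+\delta_k\Phi_a],\qquad B_k\coloneqq1-\Psi_a.
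\]
If $\bar t_{a0}\le1/3$, then $p_{a0}=2\Delta_{k+2}+\delta_{k+1}\Phi_{a0}$ near $\bar t$, whether or not $a0$ is a leaf. We take $a_{k+1}\coloneqq a1$, $B_k\coloneqq(1-\Psi_a)G_{a0}$, and
\[
A_k\coloneqq\Psi_a[2\Delta_{k+1}+\delta_k\Phi_a]+(1-\Psi_a)[2\Delta_{k+2}+\delta_{k+1}\Phi_{a0}+\delta_kG_{a0}G_{a1}\Phi_a].
\]
With $A_K\coloneqq\delta_K\Phi_{a_K}$, we obtain
\begin{equation}\label{eq:local}
p_\emptyset=\sum_{j=0}^KA_j\prod_{k<j}B_k\qquad\text{near }\bar t.
\end{equation}
Only the root and the children of $a_0,\dots,a_{K-1}$ occur in \eqref{eq:local}. There is one such node per block, which proves the first assertion.

The $j$th summand in \eqref{eq:local} is a sum of at most five products. Each consists of a coefficient in $[0,\Delta_j]$ and factors of the form $G_b$, $\Psi_b$, $1-\Psi_b$, or $\Phi_b$ with $|b|\le j+1$. Each product has at most three factors per level. As a function of $u$, a factor on level $k$ depends on one block, has values in $[0,1]$, and has first and second derivatives bounded by $C/R_k$ and $C/R_k^2$. A derivative in a block of level $k$ annihilates the summands with $j<k-1$, and \eqref{eq:sizes} gives $\sum_{j\ge k-1}\Delta_j\le32\Delta_k$. The product rule now yields both bounds for $p_\emptyset(t(\cdot))$. The terms containing $\Theta$ satisfy the same bounds, because each depends on one block and $\delta_k\le\Delta_k$.
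\end{proof}

The next lemma shows that the gradient cannot be small before the key of the root has been found.

\begin{lemma}\label{lem:slope}
For all $u\in U$ and all blocks $i$,
\begin{equation}\label{eq:inward}
(P_i\nabla f(u),u)\ge-R_{k(i)}\|P_i\nabla f(u)\|.
\end{equation}
If $t_\emptyset(u)>1/8$, then $\max_i\|P_i\nabla f(u)\|\ge\eta/28$.
\end{lemma}

\begin{proof}
Fix a block $i$ of level $k$, and put $y\coloneqq P_iu/R_k$. Let $b$ be the node of this block with $\mu_b\ne0$, or any node of the block if there is none. By Lemma~\ref{lem:smooth},
\[
R_kP_i\nabla f(u)=\mu_b\frac{y-e_b}{\|y-e_b\|}+\delta_k\Theta'(\|y\|)\frac y{\|y\|},
\]
where a term with vanishing denominator is zero. Both coefficients are nonnegative. If $\Theta'(\|y\|)\ne0$, then $\|y\|\ge1$, and so $(y,y-e_b)\ge0$. Hence $(P_i\nabla f(u),y-e_b)\ge0$, which implies \eqref{eq:inward}. The two terms also have a nonnegative inner product, so
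\begin{equation}\label{eq:nocancel}
R_k\|P_i\nabla f(u)\|\ge\max\{\mu_b,\ \delta_k\Theta'(\|y\|)\}.
\end{equation}
This inequality holds for every node $b$ of the block, since $\mu_b=0$ for the other nodes.

Now let $t=t(u)$ and $t_\emptyset>1/8$. We construct a path $b_0=\emptyset,\dots,b_j$ with $t_{b_k}>1/8$ for all $k$. From an inner node $b_k$, we move to $b_k0$ if $t_{b_k0}>1/8$. Otherwise, we move to $b_k1$ if $t_{b_k1}>1/8$. We stop at a leaf, or when neither move is possible.

A move to the right implies $G_{b_k0}=1$. Therefore, for $k<j$, the coefficient of $p_{b_{k+1}}$ in $p_{b_k}$ is $1-\Psi_{b_k}$. The coefficient of $\Phi_{b_k}$ in $p_{b_k}$ is at least $\delta_k\Psi_{b_k}$. For $k=j$, it equals $\delta_j$, because $b_j$ is a leaf or $G_{b_j0}=G_{b_j1}=1$. We define
\[
w_k\coloneqq\Psi_{b_k}\prod_{k'<k}(1-\Psi_{b_{k'}})\quad(k<j),\qquad w_j\coloneqq\prod_{k'<j}(1-\Psi_{b_{k'}}).
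\]
Then $\sum_{k\le j}w_k=1$, and \eqref{eq:mu} gives $\mu_{b_k}\ge w_k\delta_k|\Phi'(t_{b_k})|$.

Since $\sum_{k\le K}\frac17(\frac67)^{K-k}<1$, some $k\le j$ satisfies $w_k\ge\frac17(\frac67)^{K-k}$. By \eqref{eq:sizes}, $w_k\delta_k/R_k\ge\eta/7$. If $t_{b_k}\le3$, then $\mu_{b_k}/R_k\ge\eta/28$. If $t_{b_k}>3$, then $\|y\|>2$ in the block of $b_k$, and $\delta_k\Theta'(\|y\|)/R_k\ge\eta$. In both cases, \eqref{eq:nocancel} proves the claim.
\end{proof}

We list the $M\coloneqq2^{K+1}-1$ nodes as $a^1,\dots,a^M$ in postorder: the subtree of $a0$ comes first, then the subtree of $a1$, and then $a$. In particular, $a^M=\emptyset$. Let $f_j$ be obtained from $f$ by replacing $G_{a^{j'}}$ and $\Psi_{a^{j'}}$ by zero for $j'\ge j$, and $\Phi_{a^{j'}}$ by zero for $j'>j$. The function $f_j$ involves only the first $j$ keys.

\begin{lemma}\label{lem:chain}
If $t_{a^{j'}}(u)>1/2$ for all $j'\ge j$, then $f=f_j$ in a neighborhood of $u$.
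\end{lemma}

\begin{proof}
For $j'\ge j$, the values $G_{a^{j'}}$ and $\Psi_{a^{j'}}$ vanish near $u$. Let $b=a^{j'}$ with $j'>j$. We show that $\Phi_b$ has no effect on $f$ near $u$. If $b$ is an inner node, then $a^{j'-1}=b1$, and each occurrence of $\Phi_b$ is multiplied by $\Psi_b=0$ or $G_{b1}=0$. If $b$ is a leaf, then it is not the first leaf. Thus $b=a10\cdots0$ for some word $a$, possibly without trailing zeros, and $a^{j'-1}=a0$. The value $\Phi_b$ enters only through $p_{a1}$, which is multiplied by $G_{a0}=0$.
\end{proof}

\subsection{Lower bounds}

The free parameter $r$ below serves to treat the limiting cases in Theorem~\ref{thm:main}(c). The main case is $r=s$.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:psi} hold, and let $r\ge s$ with $r>\sigma$. For each $\star\in\{\mathrm{nor},\mathrm{can},\mathrm{gap}\}$ and all small $\eps$,
\[
\work_\star(\eps)\ge c\,\eps^{-2-(d-\sigma)/r}\Lambda_\eps^{-r/d},\qquad\eval_\star(\eps)\ge c\,\eps^{-2+\sigma/r}\Lambda_\eps^{-r/d}.
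\]
\end{theorem}

We first show that random keys are expensive to find, starting from a standard consequence of rotation invariance. We then choose the blocks.

\begin{lemma}\label{lem:sphere}
Let $e$ be uniformly distributed on the unit sphere of an $N$-dimensional Euclidean space, and let $1\le k\le N/2$. Let $w_1,\dots,w_k$ be vectors in this space, where $w_j$ is a measurable function of $(e,w_1),\dots,(e,w_{j-1})$. Then the probability that $\mathrm{dist}(e,\mathrm{span}\{w_1,\dots,w_k\})\le1/2$ is at most $(3/4)^{N/4}$.
\end{lemma}

\begin{proof}
We may assume that the $w_j$ are orthonormal. Indeed, we can apply the Gram--Schmidt process and add a new direction whenever a vector lies in the span of its predecessors. This only enlarges the span.

By induction, conditionally on the first $j$ inner products, the component of $e$ orthogonal to $w_1,\dots,w_j$ is uniform on a sphere whose radius is determined by those inner products. Hence the joint law of the inner products is the same as for fixed orthonormal vectors. The squared distance thus has the law of $Y/(X+Y)$, where $X$ and $Y$ are independent chi-squared variables with $k$ and $N-k$ degrees of freedom. Finally,
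\[
\mathbb P(X\ge3Y)\le\mathbb E\exp\big((X-3Y)/6\big)=(3/2)^{k/2}\,2^{-(N-k)/2}\le(3/4)^{N/4}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hiding}
Let $n\ge1$ and $N\ge2$ be integers with $M^2n(3/4)^{N/4}\le1/4$. Suppose that all blocks have dimension at least $N$, and that both blocks of level $K$ have dimension at least $2n$. Let the keys be independent and uniformly distributed on the unit spheres of their blocks. Define the \emph{weight} of a query $(u,V)$ as $\min\{1+\dim V,n\}$. If the queries of an algorithm to $f$ always have total weight less than $2^Kn$, then its output $\bar u$ satisfies $t_\emptyset(\bar u)>1/2$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
We define an auxiliary run of the algorithm, divided into stages $j=1,\dots,M$. In stage $j$, queries are answered using $f_j$. If $a^j$ is an inner node, the stage consists of one query. If $a^j$ is a leaf, the stage ends with the query that raises its total weight to at least $n$. The run ends when stage $M$ ends or when the algorithm returns its output. The \emph{points} of a stage are its query points and, if it is returned during this stage, the output. Each stage has at most $n$ points.

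We call a point $u$ of stage $j$ \emph{bad} if $t_{a^{j'}}(u)\le1/2$ for some $j'\ge j$. Fix $j$, an index $j'\ge j$, and a position within stage $j$. Let $u$ be the point at this position, if it exists. Let $e$ be the key of $a^{j'}$, and let $P$ be the projection onto its block. We condition on the seed and on all other keys. The stages before $j$ are then fixed.

If $j'>j$, or if $a^j$ is an inner node, then $u$ does not depend on $e$. Otherwise, $j'=j$ and $a^j$ is a leaf. The queries preceding $u$ in this stage have total weight at most $n-1$. In particular, each such query $(u',V)$ has weight $1+\dim V$. For $w\in V$,
\[
t_{a^j}(u'+w)^2=\frac{\|P(u'+w)\|^2}{R_K^2}-\frac{2\,(e,Pu'+Pw)}{R_K}+1.
\]
Hence the restriction of $f_j$ to $u'+V$, and with it the answer, is determined by $1+\dim V$ inner products with $e$. Thus $u$ is determined by at most $n-1$ adaptively chosen inner products with $e$.

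In either case, we append the vector $Pu$ and apply Lemma~\ref{lem:sphere}, with $k=1$ or $k=n$, respectively. The probability that $u$ exists and satisfies $t_{a^{j'}}(u)\le1/2$ is at most $(3/4)^{N/4}$. A union bound shows that a bad point occurs with probability at most $1/4$.

Suppose that no point is bad. By Lemma~\ref{lem:chain} and induction over the queries, the auxiliary run agrees with the run on $f$ for as long as it lasts. Completing the stages of all $2^K$ leaves requires total weight at least $2^Kn$. Hence the output is returned during the auxiliary run. It is not bad, and $a^M=\emptyset$, so $t_\emptyset(\bar u)>1/2$.
\end{proof}

Assumption~\ref{ass:psi} provides only an $L^\infty$-ball of feasible points. To bound the gap function from below, we therefore need the gradient to be large in $L^1(D)$. We use Kashin's theorem \cite{Kashin}: there is an absolute constant $c>0$ such that each $\mathbb R^n$ has a subspace of dimension at least $\lfloor n/2\rfloor$ on which $|z|_1\ge c\sqrt n\,|z|_2$.

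\begin{lemma}\label{lem:blocks}
There exists $\kappa>0$, depending only on $d$, with the following property. For all integers $K,m\ge1$ and $m_*\ge4Km$, there are mutually orthogonal spaces $E_1,\dots,E_{2K+1}$ of trigonometric polynomials such that
\begin{enumerate}
\item for $i\le2K-1$, $E_i$ has dimension at least $m^d$ and degree at most $6im$,
\item $E_{2K}$ and $E_{2K+1}$ have dimension at least $m_*^d$ and degree at most $11m_*$, and
\item $\|g\|_{L^1(D)}\ge\kappa\max_i\|P_ig\|$ for all $g\in E_1\oplus\dots\oplus E_{2K+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sampling on the uniform periodic grid with $(2m+1)^d$ points identifies the real trigonometric polynomials $z$ of degree at most $m$ with $\mathbb R^{(2m+1)^d}$. The grid average of $z^2$ equals $\|z\|^2$. The grid average of $|z|$ is at most $(1+\pi)^d\|z\|_{L^1(D)}$. For $d=1$, this follows by summing $|z(x)|\le|I|^{-1}\int_I|z|+\int_I|z'|$, $x\in I$, over the grid cells $I$ and using Bernstein's inequality $\|z'\|_{L^1}\le2\pi m\|z\|_{L^1}$. For $d>1$, we apply this to each variable. Kashin's theorem now provides a space $Z_m$ of degree at most $m$ and dimension at least $m^d$ on which $\|z\|\le C\|z\|_{L^1(D)}$.

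Let $(\nu_i,m_i)\coloneqq(5im,m)$ for $i\le2K-1$. For the last two blocks, let $(\nu_i,m_i)$ be $(5m_*,m_*)$ and $(10m_*,m_*)$. We define
\[
E_i\coloneqq\{\sqrt2\cos(2\pi\nu_ix_1)\,z:\ z\in Z_{m_i}\}.
\]
The intervals $[\nu_i-2m_i,\nu_i+2m_i]$ are disjoint subsets of $(0,\infty)$. Hence the spaces are mutually orthogonal, and multiplication by $\sqrt2\cos(2\pi\nu_ix_1)$ is an isometry on $Z_{m_i}$. This proves (a) and (b).

Let $g=\sum_i\sqrt2\cos(2\pi\nu_ix_1)z_i$ with $z_i\in Z_{m_i}$. Let $\mathcal V_i$ be the de la Vall\'ee Poussin operator in the variable $x_1$, whose multiplier is one on $[-m_i,m_i]$ and zero outside $(-2m_i,2m_i)$. It is twice one Fej\'er operator minus another, so its norm on $L^1(D)$ is at most three. We have $z_i=\sqrt2\,\mathcal V_i(\exp(-2\pi\mathrm i\nu_ix_1)g)$. Therefore $\|P_ig\|=\|z_i\|\le C\|z_i\|_{L^1(D)}\le3\sqrt2\,C\|g\|_{L^1(D)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
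\emph{Step 1: parameters.} Let $\eta>0$ be small. In Step~4, it will be a constant multiple of $\eps$. Fix $A$ with $A\log(4/3)/4>4+d/r$, and put
\begin{gather*}
m\coloneqq\big\lceil(A\log(1/\eta))^{1/d}\big\rceil,\qquad m_*\coloneqq\lceil\eta^{-1/r}\rceil,\qquad N\coloneqq m^d,\qquad n\coloneqq\lfloor m_*^d/2\rfloor,\\
K\coloneqq\big\lfloor\log_2(m^{-r}\eta^{-2+\sigma/r})\big\rfloor,\qquad q\coloneqq\eta^{(1-\sigma/r)/K}.
\end{gather*}
As $\eta\to0^+$, we have $q\to2^{-\alpha}$, where $\alpha\coloneqq(r-\sigma)/(2r-\sigma)\in(0,1/2]$. For small $\eta$, we thus have $2/3\le q\le\bar q\coloneqq2^{-\alpha/2}<1$. Moreover, $m_*\ge4Km$, and we take the blocks from Lemma~\ref{lem:blocks}. Since $M\le2\eta^{-2}$ and $n\le C\eta^{-d/r}$, the choice of $A$ ensures that the dimension conditions of Lemma~\ref{lem:hiding} hold for small $\eta$.

We choose $R_0\coloneqq\varrho\kappa(1-\bar q)/4$ and define $f$ by \eqref{eq:f}. Using \eqref{eq:sizes}, we obtain
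\begin{equation}\label{eq:choices}
\sum_iR_{k(i)}\le\varrho\kappa/2,\qquad R_K=R_0\eta^{1-\sigma/r},\qquad\Delta_k\le C2^{-k}m^{-r}.
\end{equation}
Here and below, the constants do not depend on $\eta$ or on the keys.

\emph{Step 2: regularity.} A block of level $k<K$ has degree at most $12(k+1)m$. Furthermore, $\Delta_K/R_K=\eta$ and $2q\ge4/3$. Lemma~\ref{lem:smooth}, \eqref{eq:bernstein}, and \eqref{eq:choices} yield
\[
\|\nabla f(u)\|_{H^s}\le\|\nabla f(u)\|_{H^r}\le C\sum_{k<K}(k+1)^r(2q)^{-k}+Cm_*^r\eta\le C.
\]
Let $\gamma_k\coloneqq2^{K-k}\eta R_K/R_k^2=\gamma_0(2q^2)^{-k}$. We have $\gamma_0\le Cm^{-r}$ and $\gamma_K=\eta^{\sigma/r}/R_0$. For blocks $i,i'$ with levels $k,k'$, Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:hessian}
\|P_i\nabla^2f(u)P_{i'}\|\le C\gamma_{\max\{k,k'\}}\,\bar q^{\,|k-k'|}.
\end{equation}

If $\sigma=0$, then $(\gamma_k)$ is a geometric sequence with bounded first and last terms, so $\gamma_k\le C$ for all $k$. The row and column sums of the bounds in \eqref{eq:hessian} are then bounded. Schur's test gives $\|\nabla^2f(u)\|\le C$.

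If $\sigma>0$, then $2q^2\to2^{1-2\alpha}>1$. For small $\eta$, the sequence $(\gamma_k)$ therefore decreases at least at a fixed geometric rate. Summing \eqref{eq:hessian} over $i'$ gives $\|P_i\nabla^2f(u)\|\le C\gamma_{k(i)}$. By \eqref{eq:bernstein},
\[
\|\nabla^2f(u)w\|_{H^\sigma}\le C\Big(m^{\sigma-r}\sum_{k<K}(k+1)^\sigma(2q^2)^{-k}+m_*^\sigma\eta^{\sigma/r}\Big)\|w\|\le C\|w\|.
\]

Since $\|\zeta\|_{H^s}<\ell$, there is in both cases a constant $c_1>0$ such that
\begin{equation}\label{eq:hard}
\J(u)\coloneqq c_1f(u-u^\circ)-(\zeta,u)
\end{equation}
satisfies \eqref{eq:class} on all of $U$, for every choice of the keys. A query to $\J$ can be answered with one query to $f$ that uses the same subspace.

\emph{Step 3: the gap function.} We claim that
\begin{equation}\label{eq:gapbound}
t_\emptyset(u-u^\circ)>1/2\quad\Longrightarrow\quad\cgap(u)\ge c_1\varrho\kappa\eta/56.
\end{equation}
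If $u\notin\dom$, then $\cgap(u)=\infty$. Otherwise, put $g\coloneqq\nabla f(u-u^\circ)$ and $w\coloneqq u^\circ-\varrho\,\mathrm{sign}(g)$. Assumption~\ref{ass:psi}(b) gives $w\in\dom$ and $\psi(u)-\psi(w)\ge(\zeta,u-w)$. By \eqref{eq:inward}, Lemma~\ref{lem:blocks}(c), and \eqref{eq:choices},
\[
\cgap(u)\ge c_1(g,u-w)=c_1\big[(g,u-u^\circ)+\varrho\|g\|_{L^1(D)}\big]\ge\frac{c_1\varrho\kappa}2\max_i\|P_ig\|.
\]
Lemma~\ref{lem:slope} now implies \eqref{eq:gapbound}.

\emph{Step 4: conclusion.} Consider an algorithm that achieves $\chi_\star\le\eps$ with probability at least $1/2$ for every function in $\mathcal F$. By Lemma~\ref{lem:measures}, we can postprocess its output so that, for every function \eqref{eq:hard}, the new output satisfies $\cgap\le C_1\eps$ with probability at least $1/2$. The postprocessing needs at most one further query $(u,U)$, which has weight $n$. We choose $\eta\coloneqq57C_1\eps/(c_1\varrho\kappa)$.

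Suppose that the original algorithm always has total cost less than $(2^K-1)n$, or that it always makes fewer than $2^K-1$ queries. Then the total weight, including the postprocessing, is less than $2^Kn$. For random keys, Lemma~\ref{lem:hiding} and \eqref{eq:gapbound} show that $\cgap>C_1\eps$ with probability at least $3/4$. This is a contradiction. Hence
\[
\work_\star(\eps)\ge(2^K-1)n,\qquad\eval_\star(\eps)\ge2^K-1.
\]
The assertions follow from $2^K\asymp\eps^{-2+\sigma/r}\Lambda_\eps^{-r/d}$ and $n\asymp\eps^{-d/r}$.
\end{proof}

\begin{remark}
The functions \eqref{eq:hard} are infinitely differentiable. The proof of Lemma~\ref{lem:hiding} is unchanged if a query returns all derivatives at zero of $V\ni w\mapsto f(u+w)$. Thus the lower bounds also apply to Newton-type methods for the Galerkin problems.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts (a) and (b) follow from Theorem~\ref{thm:upper}, Lemma~\ref{lem:measures}(a), and Theorem~\ref{thm:lower} with $r=s$. For the lower bound in (c), we let $r\downarrow s$ if $\sigma\le d$, and $r\to\infty$ if $\sigma>d$. The upper bound in (c) follows from Theorem~\ref{thm:upper} if $\sigma<d$. If $\sigma\ge d$, then $\mathcal F$ is contained in the class with any index $\sigma'<d$ in place of $\sigma$, and we let $\sigma'\uparrow d$.
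\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Sparse controls with box constraints}

Let $\mathfrak l\le0<\mathfrak u$ and $\beta\ge0$ be constants, and let $\psi(u)\coloneqq\beta\|u\|_{L^1(D)}+I_{[\mathfrak l,\mathfrak u]}(u)$, where $I_{[\mathfrak l,\mathfrak u]}$ is the indicator function of the box. If $\ell>\beta\|\mathbf 1\|_{H^s}$, then Assumption~\ref{ass:psi} holds with $u^\circ=(\mathfrak u/2)\mathbf 1$, $\varrho=\mathfrak u/2$, and $\zeta=\beta\mathbf 1$.

We take $s=1$ and $\sigma=0$, so that $U_l$ consists of piecewise constant functions, as in \cite[sect.~5.2]{LM}. The operator $\prox_{\psi/\tau}$ and the projection onto the box map $U_l$ into itself. For the exact Galerkin discretization, the only discretization error in \cite[Thms.~1--3]{LM} is therefore the projection error of order $h=2^{-l}$. Even in this favorable case, Theorem~\ref{thm:main} gives
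\[
\work_\star(\eps)\asymp\eps^{-2-d}\Lambda_\eps^{-1/d},\qquad\eval_\star(\eps)\asymp\eps^{-2}\Lambda_\eps^{-1/d}.
\]

Both orders can be attained within one discretized problem. For $u\in\dom$, Jensen's inequality gives $\psi(\Pi_{\bar l}u)\le\psi(u)$. The mean value theorem and \eqref{eq:jackson} give $|\J(\Pi_{\bar l}u)-\J(u)|\le C\eps$. In the proof of Theorem~\ref{thm:upper}, we may thus replace $X$ by $\Pi_{\bar l}X$. All iterates then lie in $U_{\bar l}$, and the algorithm is the proximal gradient method for the discretized problem with $h\asymp\eps$. Its order of work is unchanged if each of the at most $1/\eps$ initial function values is charged $1+\dim U_{\bar l}$.

\subsection{PDE-constrained optimization}

Elliptic equations lead to $\sigma>0$. Let $d\le3$ and $g,\widehat y\in U$. As in \cite[sect.~6.2]{LM}, consider $\J(u)=\frac12\|y-\widehat y\|^2$, where $y\in H_0^1(D)$ solves $-\Delta y+y^3=u+g$. The gradient is the solution $z\in H_0^1(D)$ of $-\Delta z+3y^2z=y-\widehat y$. For $u$ in a bounded set, elliptic regularity on the convex domain $D$ bounds $y$ and $z$ in $H^2\subset L^\infty(D)$. For two controls, monotonicity gives $\|y_1-y_2\|\le C\|u_1-u_2\|$, and
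\[
-\Delta(z_1-z_2)+3y_1^2(z_1-z_2)=(y_1-y_2)\big(1-3(y_1+y_2)z_2\big).
\]
Hence \eqref{eq:class} holds with $s=\sigma=2$ and suitable $\ell$ and $L$.

Under Assumption~\ref{ass:psi}, the work exponent of the class with $s=\sigma=2$ is $2$ for $d\le2$ and $5/2$ for $d=3$, by Theorem~\ref{thm:main}(c). On the other hand, letting $r\to\infty$ in Theorem~\ref{thm:lower} gives $\eval_\star(\eps)\ge\eps^{-2+o(1)}$. A method that makes all its queries in $U_{\bar l}$, where $\dim U_{\bar l}\asymp\eps^{-d/2}$, therefore has a work exponent of at least $2+d/2$. On this class, using several meshes saves a power of $\eps$ over every such method.

\section{Discussion}

An error decomposition such as \eqref{eq:decomposition} separates the choice of the mesh from the choice of the stopping tolerance. For the class with $\sigma=0$, this separation is optimal in the worst case: the least possible work has the order of the least possible number of evaluations times the dimension of the fine space. Compactness of the gradients lowers the number of evaluations by the factor $\Lambda_\eps^{s/d}$ and by no more. Any argument for an algebraic saving must use information beyond \eqref{eq:class} with $\sigma=0$. Lipschitz continuity into a smoother space is one such piece of information, and \eqref{eq:rate} quantifies its value.

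Our lower bounds concern classes defined by regularity assumptions. The hard instances are not tracking problems for a prescribed differential equation, and such problems may be easier. Our upper bounds count oracle cost only. They do not include the arithmetic cost of proximal steps or of solving state equations to the required accuracy. Finally, for $\sigma\ge\min\{s,d\}$, we have determined the exponent of the work but not the lower-order factors.

\end{document}
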